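\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}

\title{NPASA: Global Convergence in the Presence of\\ Infeasible Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the global convergence theorem of Diffenderfer and Hager for the two phase augmented Lagrangian method NPASA. Their theorem obtains feasibility by assuming linear independence of the constraint gradients at all limit points, feasible or not. We show that, when its subproblems are solved by gradient-based steps, the method moves away from strictly complementary saddle points of the constraint violation if the objective is in general position. This holds for every starting guess, and it requires neither random perturbations of the iterates nor evaluations of second derivatives. As a consequence, for almost every linear perturbation of the objective and affine perturbation of the constraints, either the KKT error tends to zero or the iterates converge to a strict local minimizer of the constraint violation.
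\end{abstract}

\section{Introduction}

Augmented Lagrangian methods go back to Hestenes \cite{He} and Powell \cite{Po}, and their global convergence theory for nonconvex problems grew up alongside the codes LANCELOT \cite{CGT} and ALGENCAN \cite{ABMS}. One half of this theory asks when a feasible limit point is a KKT point. Andreani, Haeser, Prado, and Secchin \cite{AHPS} showed that, for constraints with locally Lipschitz derivatives, the error bound condition is the weakest constraint qualification that keeps the multipliers bounded. Kanzow and Kr\"uger \cite{KK} carried this analysis over to composite problems.

The other half asks whether the limit points are feasible at all. When the subproblems are solved to first-order stationarity, the general result is that limit points are stationary for the squared constraint violation \cite{ABMS}, \cite[Theorem 3.6]{BDM}. Feasibility is then deduced from a known feasible point \cite{GY}, or from a hypothesis that excludes infeasible stationary points, such as an extended constraint qualification \cite[Section 3.3]{BDM} or a Polyak--\L ojasiewicz inequality \cite{AHPS}. Such hypotheses fail at the origin even for the constraint $\|x\|^2=1$. The closest earlier result that we know is due to Birgin, Haeser, and Ramos \cite{BHR}. It gives limit points that are second-order stationary for the violation, but it needs a solver that returns approximate second-order points of every subproblem. For first-order methods, saddle avoidance is usually obtained for almost every starting point \cite{Lee,DD,MB} or by adding noise \cite{Jin}.

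In this paper, we consider the nonlinear program
\begin{equation}\label{nlp}
\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in\Omega:=\{x\in\R^n: Ax\le b\},
\end{equation}
where $\Omega$ is nonempty and compact, and $f$ and $h=(h_1,\dots,h_\ell)$ are continuously differentiable on an open set containing $\Omega$. Diffenderfer and Hager \cite{DH} proposed the method NPASA for \eqref{nlp}. It combines a safeguarded augmented Lagrangian step, computed by the polyhedral active set algorithm PASA \cite{HZ16}, with a fast local step. Their main result \cite[Theorem 6.1]{DH} states that the KKT error $E_1$ satisfies $\liminf E_1=0$ if (LICQ) holds at every limit point. Under two conditions on the inner steps, both automatic for gradient projection, we prove the following for every starting guess.
\begin{enumerate}
\item We have $\lim E_1=0$ as soon as one limit point is feasible, satisfies (LICQ), or is a \emph{transversal saddle} of $\|h\|^2$ (Definition~\ref{def:ts} and Theorem~\ref{thm:main}). The saddle need not be isolated.
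\item If all infeasible stationary points are transversal saddles, then the number of outer iterations needed to reach a given tolerance is bounded independently of the starting guess (Corollary~\ref{cor:uniform}).
\item For almost every problem with $h\in\mathcal C^2$, with no constraint qualification assumed, either $E_1\to0$ and all limit points are KKT points, or the iterates converge to an infeasible strict local minimizer of $\|h\|$ over $\Omega$ (Theorem~\ref{thm:generic}).
\end{enumerate}

The mechanism is the warm start. Raising the penalty displaces the saddle point of the subproblem in a direction determined by $\nabla f$. The next subproblem therefore begins with a gradient that has a fixed fraction of its length along a direction of negative curvature, and gradient steps can only enlarge that component. Since this happens at every increase of the penalty, no starting guess is exceptional.

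Section~\ref{sec:err} recalls the error estimators and describes the relevant saddle points, and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:one} and~\ref{sec:two} treat its two phases. The main theorems are proved in Section~\ref{sec:main}, which ends with examples showing the role of the hypotheses.

\subsection{Notation}
Norms are Euclidean, gradients are columns, and $J(x)$ is the Jacobian of $h$. The closed ball of radius $r$ about $x$ is $\cB_r(x)$, and $\Proj$ is the projection onto $\Omega$. For $x\in\Omega$, the set of active rows of $A$ is $\cA(x)$, and $P_x$ is the orthogonal projector onto the null space of $A_{\cA(x)}$. We use one abbreviation from \cite{DH}.
\begin{itemize}
\item[] (\textbf{LICQ}) The rows of $J(x)$ and $A_{\cA(x)}$ are linearly independent.
\end{itemize}

\section{Error Estimators and Infeasible Stationary Points}\label{sec:err}

Let $\mathcal L(x,\lambda,\mu)=f(x)+\lambda\T h(x)+\mu\T(Ax-b)$ and $\psi(x)=\|h(x)\|^2$. The estimators of \cite{DH}, where $\psi$ is called $E_c$, are
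\[
E_{m,0}=\|\nabla_x\mathcal L\|^2+\mu\T(b-Ax),\qquad
E_{m,1}=\|\nabla_x\mathcal L\|^2+\|\min\{b-Ax,\mu\}\|^2,\qquad
E_1=\sqrt{E_{m,1}+\psi}.
\]
If $x\in\Omega$ and $\mu\ge0$, then $E_{m,1}\le E_{m,0}$. Define
\[
\Sigma=\{x\in\Omega:\nabla\psi(x)\T(z-x)\ge0\ \text{for all }z\in\Omega\}.
\]
A point $x\in\Sigma$ with $h(x)\ne0$ is an \emph{infeasible stationary point}. At such a point $2J(x)\T h(x)+A_{\cA(x)}\T\mu=0$ for some $\mu\ge0$, so (LICQ) fails. We will use strict complementarity for the minimization of $\psi$, which is automatic when $x\in\Sigma$ has no active constraints.
\begin{itemize}
\item[] (\textbf{SC}) $\nabla\psi(x)+A_{\cA(x)}\T\mu=0$ for some $\mu$ whose components are all positive.
\end{itemize}

If $h$ is $\mathcal C^2$ near $x$, let $H(x)=P_x\nabla^2\psi(x)P_x$, and let $P_x^-$ be the orthogonal projector onto the span of the eigenvectors of $H(x)$ with negative eigenvalues. Let $\bar\lambda>0$ be the safeguarding parameter of NPASA. If $x$ is an isolated point of $\Sigma$, set
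\[
\mathcal M(x)=\{\nu\in\R^\ell:\ \nu_i=\bar\lambda\sign h_i(x)\ \text{whenever }h_i(x)\ne0\},
\]
and otherwise set $\mathcal M(x)=\R^\ell$.

\begin{definition}\label{def:ts}
An infeasible stationary point $x$ is a \emph{transversal saddle} if $h$ is $\mathcal C^2$ near $x$, (SC) holds at $x$, and
\[
P_x^-\big(\nabla f(x)+J(x)\T\nu\big)\ne0\quad\text{for all }\nu\in\mathcal M(x).
\]
\end{definition}

For $h(x)=\|x\|^2-1$ and $\Omega=[-2,2]^n$, the origin is a transversal saddle exactly when $\nabla f(0)\ne0$. The requirements on $\psi$ are the polyhedral form of the active strict saddles of \cite{DD}. The next lemma is a version of the face identification property of Burke and Mor\'e \cite{BM}. Fix $0<\alpha_{\min}\le1\le\alpha_{\max}$.

\begin{lemma}\label{lem:face}
Suppose (SC) holds at $x^*\in\Sigma$. Write $\Pi=P_{x^*}$, $p^*=\nabla\psi(x^*)$, and $\bar u=x^*+\Pi(u-x^*)$. There exist $r,\sigma>0$ such that the following hold for all $u\in\Omega\cap\cB_r(x^*)$ and $p\in\cB_r(p^*)$.
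\begin{enumerate}
\item[(a)] $\bar u\in\Omega$ and $p\T(u-\bar u)\ge\sigma\|u-\bar u\|$. Also $u+w\in\Omega$ if $w=\Pi w$ and $\|w\|\le r$.
\item[(b)] $\Proj(u-\alpha p)=\bar u-\alpha\Pi p$ for all $\alpha\in[\alpha_{\min},\alpha_{\max}]$.
\item[(c)] $\|P_up\|\ge\|\Pi p\|$. If $u=\bar u$, then $P_u=\Pi$. If $u\ne\bar u$, then $\|P_up\|\ge\sigma$ and $(p^*)\T P_up\ge\sigma\|P_up\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cA=\cA(x^*)$ and $p^*=-A_\cA\T\mu$ with $\mu>0$, so that $\Pi p^*=0$. Take $r$ so small that the constraints outside $\cA$ are inactive on $\cB_{(1+\alpha_{\max})r}(x^*)$. This gives both inclusions in (a). Next,
\[
(p^*)\T(u-\bar u)=\mu\T A_\cA(\bar u-u),\qquad A_\cA(\bar u-u)=b_\cA-A_\cA u\ge0.
\]
Since $A_\cA$ is injective on the range of $I-\Pi$, the first quantity is at least a fixed positive multiple of $\|u-\bar u\|$. The inequality in (a) follows for small $r$ and $\sigma$.

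The point $z=\bar u-\alpha\Pi p$ lies in $\Omega$ and has active set $\cA$. The vector $u-\alpha p-z=(u-\bar u)-\alpha(I-\Pi)p$ lies in the range of $A_\cA\T$, within $(1+\alpha_{\max})r$ of $A_\cA\T(\alpha\mu)$. For small $r$ it therefore equals $A_\cA\T\mu'$ with $\mu'>0$. These are the optimality conditions for (b).

The first two claims in (c) hold because $\cA(u)\subseteq\cA$, with equality if $u=\bar u$. If $u\ne\bar u$, then $u-x^*$ is in the range of $P_u$, and $(p^*)\T(u-x^*)>0$ by (a). Hence $P_up^*\ne0$. There are finitely many projectors $P_u$, and $(p^*)\T P_up^*=\|P_up^*\|^2$, so the last claims follow by continuity after reducing $\sigma$ and $r$.
\end{proof}

\section{NPASA: Algorithm and Assumptions}\label{sec:alg}

\subsection{Overview and Pseudocode}
The parameters are $\varepsilon\ge0$, $\theta\in(0,1)$, $\phi>1$, $\bar\lambda>0$, $q_0\ge1$, and numbers $\tau_k\ge0$ with $\tau_k\to0$. We write $\cE_k=E_1(x_k,\lambda_k,\mu_k)$, and $\cS_j$ denotes the set of iterations completed in phase $j$. The only property of the local step LS of \cite{DH} that we use is that it returns a triple $(x,\lambda,\mu)$ with $x\in\Omega$ and $\mu\ge0$.

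\medskip\noindent\textbf{Algorithm (NPASA).} Start from $(x_0,\lambda_0,\mu_0)$ with $x_0\in\Omega$. For $k=1,2,\dots$, as long as $\cE_{k-1}>\varepsilon$:
\begin{enumerate}
\item If $k-1\in\cS_1$ and $E_{m,1}(x_{k-1},\lambda_{k-1},\mu_{k-1})>\theta\psi(x_{k-2})$, call $k$ a \emph{repeat}, set $q_k=q_{k-1}$, and go to step 4.
\item \emph{Phase two.} If $k\ge2$, apply LS to iterate $k-1$. If its output has $E_1\le\theta\cE_{k-1}$, take it as iterate $k$, set $q_k=q_{k-1}$, and proceed to the next $k$.
\item Call $k$ an \emph{increase} and set $q_k=\max\{\phi,\,1/\min_{j<k}\cE_j\}\,q_{k-1}$.
\item \emph{Phase one (global step).} Let $y_k$ be the projection of $\lambda_{k-1}$ onto $[-\bar\lambda,\bar\lambda]^\ell$. Starting at $u_0=x_{k-1}$, apply PASA over $\Omega$ to
\[
F_k=\psi+(f+y_k\T h)/q_k .
\]
Take as $x_k$ an inner iterate, or a limit point of the inner iterates, such that
\begin{equation}\label{test}
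E_{m,0}(x_k,\lambda_k,\mu_k)\le\tau_k/q_k,\qquad\text{where }\lambda_k=y_k+2q_kh(x_k)\text{ and }\mu_k\ge0.
\end{equation}
\end{enumerate}

Up to indexing, this is Algorithm 3.3 of \cite{DH} with three conventions. First, termination is decided by $E_1$, as in the text of \cite{DH}; the pseudocode there has $E_{m,1}$. Second, the global step of \cite{DH} solves its subproblem exactly, which is the case $\tau_k=0$. Third, we divide the augmented Lagrangian by $q_k$. This leaves the subproblem unchanged and fixes the scale in which step lengths are measured.

We assume throughout that every global and local step returns a point. By \cite[Lemma 4.1]{DH}, one can choose $\mu_k$ so that the left side of \eqref{test} is $G\T(x_k-\Proj(x_k-G))$ with $G=q_k\nabla F_k(x_k)$. Thus \eqref{test} can be met whenever the inner iterates have a stationary limit point, and after finitely many steps if $\tau_k>0$. Providing such a limit point is the purpose of the Lipschitz assumptions in \cite{DH,HZ16}, which we do not otherwise need.

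PASA does not increase $F_k$. Let $C$ be twice the maximum of $|f+y\T h|$ over $\Omega\times[-\bar\lambda,\bar\lambda]^\ell$. For $k\in\cS_1$ we then have
\begin{equation}\label{Delta}
\Delta_k:=F_k(x_{k-1})-F_k(x_k)\ge0,\qquad |\Delta_k-\psi(x_{k-1})+\psi(x_k)|\le C/q_k .
\end{equation}

\subsection{PASA Steps in the Global Step}
Let $u_0,u_1,\ldots\in\Omega$ be the inner iterates for $F=F_k$, and let $s_i=u_{i+1}-u_i$. PASA takes two kinds of steps. A \emph{gradient projection (GPA) step} is
\[
s_i=\beta_id_i,\qquad d_i=\Proj(u_i-\alpha_i\nabla F(u_i))-u_i,
\]
where $\alpha_i\in[\alpha_{\min},\alpha_{\max}]$ is arbitrary and $\beta_i$ is the largest $\beta\in\{1,\xi,\xi^2,\dots\}$ with $F(u_i+\beta d_i)\le F(u_i)+\zeta\beta\nabla F(u_i)\T d_i$. Here $\xi,\zeta\in(0,1)$ are fixed. A \emph{linearly constrained optimizer (LCO) step} keeps the active constraints active and does not increase $F$. The global and local errors of PASA, and their minimum, are
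\[
E_F(u)=\|\Proj(u-\nabla F(u))-u\|,\qquad e_F(u)=\|P_u\nabla F(u)\|,\qquad\chi_F=\min\{E_F,e_F\}.
\]
Our two conditions on the inner steps are as follows.
\begin{itemize}
\item[(P1)] There is $\kappa>0$, independent of $k$ and $i$, with $F(u_i)-F(u_{i+1})\ge\kappa\|s_i\|\big(\|s_i\|+\chi_F(u_i)\big)$.
\item[(P2)] Either (i) every LCO step has the form $s_i=-P_{u_i}\sum_{j\le i}a_{ij}\nabla F(u_j)$ with $a_{ij}\ge0$, or (ii) there are integers $N_k\to\infty$ such that no LCO step is among the first $N_k$ steps for $F_k$.
\end{itemize}

Both conditions restrict only the LCO. Indeed, by \cite[Proposition 2.1]{HZ06},
\begin{equation}\label{gp}
\nabla F(u_i)\T d_i\le-\|d_i\|^2/\alpha_{\max},\qquad\|d_i\|\ge\alpha_{\min}E_F(u_i),
\end{equation}
so GPA steps satisfy (P1) with $\kappa=\zeta\alpha_{\min}/(2\alpha_{\max})$. An LCO step satisfies (P1) if it obeys an Armijo condition, its angle with $-P_{u_i}\nabla F(u_i)$ is acute and bounded away from $\pi/2$, and $\|s_i\|=O(e_F(u_i))$. Condition (P2)(i) covers conjugate gradient methods with nonnegative update parameter that restart when the face changes. Condition (P2)(ii) puts no restriction on the form of the LCO directions.

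Finally, in the setting of Lemma~\ref{lem:face}, if $u\in\Omega\cap\cB_r(x^*)$ and $\nabla F(u)\in\cB_r(p^*)$, then part (b) gives $E_F(u)^2=\|u-\bar u\|^2+\|\Pi\nabla F(u)\|^2$. Together with part (c), this yields
\begin{equation}\label{chi}
\chi_F(u)\ge\|\Pi\nabla F(u)\|,\qquad\chi_F(u)\ge\min\{\sigma,E_F(u)\}.
\end{equation}

\section{Convergence Analysis for Phase One}\label{sec:one}

In this section, $k$ runs through an infinite set $\cK$ of indices of global steps with $q_k\to\infty$, and all limits are taken along $\cK$. Different $k\in\cK$ may refer to different runs on the same problem, provided that the parameters, including $\kappa$, $\{\tau_k\}$, and $\{N_k\}$, are the same. This freedom is used in Corollary~\ref{cor:uniform}. Note that $\nabla F_k\to\nabla\psi$ uniformly on $\Omega$. Whenever (SC) holds at $x^*$, we use the notation of Lemma~\ref{lem:face}.

\subsection{Preliminary Estimates for the Global Step}

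\begin{lemma}\label{lem:ret}
If $x_k\to x^*$, then $x^*\in\Sigma$. If in addition (SC) holds at $x^*$, then
\[
\|\Pi\nabla F_k(x_k)\|=o(q_k^{-1}),\qquad\|x_k-\bar x_k\|=o(q_k^{-2}).
\]
\end{lemma}

\begin{proof}
We have $\nabla_x\mathcal L(x_k,\lambda_k,\mu_k)=q_k\nabla F_k(x_k)+A\T\mu_k$, and $\mu_k\T A(z-x_k)\le\mu_k\T(b-Ax_k)$ for $z\in\Omega$. Hence \eqref{test} gives
\[
\nabla F_k(x_k)\T(z-x_k)\ge-\tau_k^{1/2}q_k^{-3/2}\|z-x_k\|-\tau_kq_k^{-2}\qquad\text{for all }z\in\Omega .
\]
Passing to the limit shows that $x^*\in\Sigma$. The first estimate follows by taking $z=x_k+w$ with $w=\Pi w$ and $\|w\|\le r$. For the second, take $z=\bar x_k$. By Lemma~\ref{lem:face}(a), the left side is then at most $-\sigma\|x_k-\bar x_k\|$ for large $k$.
\end{proof}

\begin{lemma}\label{lem:iso}
Suppose (P1) holds, $\Delta_k\to0$, and $x^*$ is an isolated point of $\Sigma$ satisfying (SC). Then $x_{k-1}\to x^*$ if and only if $x_k\to x^*$.
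\end{lemma}

\begin{proof}
For small $\varrho>0$, the compact set $\mathcal T=\{u\in\Omega:\varrho\le\|u-x^*\|\le3\varrho\}$ does not meet $\Sigma$, so $E_\psi>0$ on $\mathcal T$. By \eqref{chi} and uniform convergence, there is $c>0$ with $\chi_{F_k}\ge c$ on $\mathcal T$ for large $k$. By (P1), every inner step has length at most $\sqrt{\Delta_k/\kappa}\le\varrho$ for large $k$.

Suppose one of $x_{k-1},x_k$ is at distance less than $\varrho$ from $x^*$ and the other at distance more than $3\varrho$. Then the inner iterates cross $\mathcal T$, and the steps that start in $\mathcal T$ have total length at least $\varrho$. So $\Delta_k\ge\kappa c\varrho$, which is false for large $k$. Since $\varrho$ is arbitrarily small, the claim follows.
\end{proof}

\subsection{Escape from Saddle Points of the Constraint Violation}

The following theorem is the core of the paper. Its proof has two stages. In the first, the gradient component along an eigenvector keeps its sign and grows. Carmon and Duchi \cite{CD} used this effect for gradient descent on a cubically regularized quadratic. The second stage is a length estimate of \L ojasiewicz type, as in \cite{AMA}, and it uses only (P1).

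\begin{theorem}\label{thm:escape}
Suppose (P1) and (P2) hold, (SC) holds at $x^*\in\Sigma$, and $h$ is $\mathcal C^2$ near $x^*$. If
\[
x_{k-1}\to x^*,\qquad\|x_{k-1}-\bar x_{k-1}\|=o(q_k^{-2}),\qquad q_k\Pi\nabla F_k(x_{k-1})\to g^*,\qquad\Delta_k\to0,
\]
then $P^-_{x^*}g^*=0$.
\end{theorem}

\begin{proof}
Let $H=H(x^*)$ and suppose the conclusion fails. Then there are a unit vector $v$ and $\gamma>0$ with $Hv=-\gamma v$ and $\delta:=v\T g^*/2>0$. With $H^\dagger$ the pseudoinverse, define
\begin{gather*}
\Lambda=\|\nabla^2\psi(x^*)\|,\qquad\Gamma=\|H^\dagger\|,\qquad M=\|g^*\|+1,\\
C_1=1+\frac M{\gamma\delta}+\Gamma\Big(1+\frac M\delta\Big),\qquad C_2=2\sqrt\Gamma,\qquad\omega=\min\Big\{\sqrt{\frac\kappa{2C_1}},\ \frac\kappa{2C_2}\Big\}.
\end{gather*}
Choose $K>0$ so large that
\begin{equation}\label{K}
\frac M{\omega^2K}+\frac{2\Gamma M^2}{\omega^2K^2}\le\frac14 .
\end{equation}
We drop the index $k$ and write $F=F_k$, $t=1/q_k$, and
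\[
g_i=\Pi\nabla F(u_i),\quad D_i=\|u_i-u_0\|,\quad n_i=\|u_i-\bar u_i\|,\quad R_i=\sqrt{F(u_0)-F(u_i)}\le\sqrt{\Delta_k}.
\]
By hypothesis, $g_0=tg^*+o(t)$ and $n_0=o(t^2)$.

Let $U_k$ be the set of points of $\Omega$ within $\|u_0-x^*\|+\sqrt{\Delta_k}/\omega+\sqrt t$ of $x^*$. This radius tends to zero. Hence, for large $k$, Lemma~\ref{lem:face} and \eqref{chi} apply to all points of $U_k$ and all gradients of $F$ on $U_k$. Since $\nabla^2\psi$, $\nabla f$, and $J$ are continuous at $x^*$, we have, uniformly for $u,u+s\in U_k$,
\begin{align}
\nabla F(u+s)-\nabla F(u)&=\nabla^2\psi(x^*)s+o(\|s\|+t),\label{T1}\\
F(u+s)-F(u)&=\nabla F(u)\T s+\tfrac12s\T\nabla^2\psi(x^*)s+o(\|s\|^2+t\|s\|).\label{T2}
\end{align}
All $o(\cdot)$ terms below are therefore uniform in the inner index. For $u_i\in U_k$, (P1) and \eqref{chi} give
\begin{equation}\label{Rstep}
R_{i+1}^2\ge R_i^2+\kappa\|g_i\|\|s_i\|+\kappa\|s_i\|^2 .
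\end{equation}
We will show that, for all large $k$, every inner iterate satisfies
\begin{equation}\label{goal}
R_i\ge\omega D_i,\qquad\|g_i\|\ge\min\{\delta,\omega K/C_2\}\,t .
\end{equation}
Let $i^*$ be the first index with $D_i>Kt$, and let $i^*=\infty$ if there is none.

\medskip\noindent\textbf{Stage 1: $i<i^*$.} These iterates lie in $U_k$. We prove by induction that $v\T g_i\ge\delta t$ and, under (P2)(ii), that $i<N_k$. Assume this for all $j<i$. Each step $s_j$ with $j<i$ is then a nonnegative combination of $-g_0,\dots,-g_j$ plus a remainder of norm at most $-(p^*)\T s_j/\sigma$. To see this, consider the three possibilities.
\begin{itemize}
\item A GPA step equals $-\alpha_j\beta_jg_j+\beta_j(\bar u_j-u_j)$ by Lemma~\ref{lem:face}(b). The second term is the remainder, and it is bounded by part (a).
\item An LCO step with $u_j=\bar u_j$ has $P_{u_j}=\Pi$, and the remainder is zero.
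\item An LCO step with $u_j\ne\bar u_j$ satisfies $-(p^*)\T s_j\ge\sigma\|s_j\|$ by part (c), and we take the whole step as the remainder.
\end{itemize}
Moreover, $-\sum_{j<i}(p^*)\T s_j=(p^*)\T(u_0-\bar u_0)-(p^*)\T(u_i-\bar u_i)\le\|p^*\|n_0$. Summing the steps gives
\begin{equation}\label{dec}
u_i-u_0=z_i+w_i,\qquad z_i=-\sum_{j<i}c_{ij}g_j,\qquad c_{ij}\ge0,\qquad\|w_i\|=o(t^2).
\end{equation}
Since $D_i\le Kt$, it follows from \eqref{T1} that
\begin{equation}\label{gi}
g_i=tg^*+Hz_i+o(t),\qquad\text{and hence}\qquad\|g_i-Hz_i\|\le Mt .
\end{equation}
Let $T_i=\sum_{j<i}c_{ij}$. The induction hypothesis gives $-v\T z_i\ge\delta tT_i$, so
\begin{equation}\label{vg}
v\T g_i=2\delta t-\gamma v\T z_i+o(t)\ge\delta t(1+\gamma T_i).
\end{equation}

Under (P2)(ii), all steps $j<i$ are GPA steps. By \eqref{dec}--\eqref{vg}, their directions $d_j=\bar u_j-u_j-\alpha_jg_j$ satisfy $\alpha_{\min}\delta t\le\|d_j\|=O(t)$. So \eqref{T2} gives, for $\beta\in(0,1]$,
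\[
F(u_j+\beta d_j)-F(u_j)-\beta\nabla F(u_j)\T d_j\le\big(\Lambda\beta/2+o(1)\big)\beta\|d_j\|^2 .
\]
By \eqref{gp}, the Armijo test holds for all $\beta\le(1-\zeta)/(\Lambda\alpha_{\max})$ in $(0,1]$ when $k$ is large. Hence $c_{ij}=\alpha_j\beta_j\ge c_0$ for a constant $c_0>0$. On the other hand, $Kt\ge D_i\ge\delta tT_i-t$. Thus $i\le(K+1)/(\delta c_0)<N_k$ for large $k$, which completes the induction.

Now let $Q$ be the orthogonal projector onto the null space of $H$. By \eqref{gi}, $\|Qg_j\|\le Mt$ for all $j\le i$. Using \eqref{vg}, we obtain
\[
\|Qz_i\|\le MtT_i\le\frac M{\gamma\delta}\|g_i\|,\qquad
\|(I-Q)z_i\|\le\Gamma\|Hz_i\|\le\Gamma\Big(1+\frac M\delta\Big)\|g_i\|,\qquad\|w_i\|\le\|g_i\|.
\]
Therefore $D_i\le C_1\|g_i\|$. If $R_i\ge\omega D_i$, then \eqref{Rstep} and the choice of $\omega$ give
\[
R_{i+1}^2\ge\omega^2(D_i+\|s_i\|)^2\ge\omega^2D_{i+1}^2.
\]
As $R_0=D_0=0$, this proves \eqref{goal} for $i<i^*$, and it proves $R_{i^*}\ge\omega D_{i^*}$ if $i^*$ is finite.

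\medskip\noindent\textbf{Stage 2: $i\ge i^*$.} Here $R_i\ge R_{i^*}\ge\omega Kt$. Assume inductively that $R_i\ge\omega D_i$, so that $u_i\in U_k$. Put $z=\bar u_i-\bar u_0=\Pi(u_i-u_0)$. Then
\begin{equation}\label{sizes}
\|z\|\le R_i/\omega,\qquad t\le R_i/(\omega K).
\end{equation}
By \eqref{T1}, $\|\Pi\nabla F(\bar u_0)\|\le Mt$. We split $R_i^2$ into three differences and bound them using $n_0=o(t^2)$, \eqref{T2}, and Lemma~\ref{lem:face}(a), respectively:
\begin{align*}
F(u_0)-F(\bar u_0)&=o(t^2),\\
F(\bar u_0)-F(\bar u_i)&\le Mt\|z\|+\tfrac12\Gamma\|Hz\|^2+o(R_i^2),\\
F(\bar u_i)-F(u_i)&\le-\sigma n_i .
\end{align*}
Applying \eqref{T1} between $\bar u_0$ and $u_i$ gives $\|Hz\|\le\|g_i\|+Mt+\Lambda n_i+o(R_i)$. Consequently
\[
R_i^2\le2\Gamma\|g_i\|^2+\big(Mt\|z\|+2\Gamma M^2t^2\big)+\big(2\Gamma\Lambda^2n_i^2-\sigma n_i\big)+o(R_i^2).
\]
The first bracket is at most $R_i^2/4$ by \eqref{K} and \eqref{sizes}. The second is nonpositive for large $k$, because $n_i\le\|u_i-x^*\|$ and $u_i\in U_k$. Hence $R_i\le C_2\|g_i\|$, and in particular $\|g_i\|\ge\omega Kt/C_2$. Now \eqref{Rstep} gives $R_{i+1}^2\ge(R_i+\omega\|s_i\|)^2$, so $R_{i+1}\ge\omega D_{i+1}$. This completes the proof of \eqref{goal}.

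\medskip
The point $x_k$ is an inner iterate or a limit of inner iterates. So \eqref{goal} yields $\|x_k-x_{k-1}\|\le\sqrt{\Delta_k}/\omega$, and it shows that $q_k\|\Pi\nabla F_k(x_k)\|$ is bounded away from zero. The first fact gives $x_k\to x^*$, and the second then contradicts Lemma~\ref{lem:ret}.
\end{proof}

We next compute $g^*$ when the starting point comes from a global step with a smaller penalty.

\begin{corollary}\label{cor:stall}
Suppose (P1) and (P2) hold, $k-2,k-1,k\in\cS_1$ for each $k\in\cK$, and
\[
q_{k-2}\to\infty,\qquad q_k/q_{k-1}\to\rho\in(1,\infty),\qquad\Delta_{k-1}\to0,\qquad\Delta_k\to0,\qquad x_{k-1}\to x^*.
\]
Then $x^*\in\Sigma$, and $x^*$ is not a transversal saddle.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:ret}, applied to the steps $k-1$, gives $x^*\in\Sigma$. Suppose $x^*$ is a transversal saddle, and pass to a subsequence on which $y_{k-1}\to y'$ and $y_k\to y''$. The definition of $F_k$ gives the identity
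\[
q_k\nabla F_k=\frac{q_k}{q_{k-1}}\big(q_{k-1}\nabla F_{k-1}-\nabla f-J\T y_{k-1}\big)+\nabla f+J\T y_k .
\]
Evaluate it at $x_{k-1}$ and apply $\Pi$. By Lemma~\ref{lem:ret} and the boundedness of $q_k/q_{k-1}$, the hypotheses of Theorem~\ref{thm:escape} hold with
\[
g^*=-(\rho-1)\,\Pi\big(\nabla f(x^*)+J(x^*)\T\nu\big),\qquad\nu=\frac{\rho y'-y''}{\rho-1}.
\]
Thus $P^-_{x^*}(\nabla f(x^*)+J(x^*)\T\nu)=0$. This contradicts Definition~\ref{def:ts} once we know that $\nu\in\mathcal M(x^*)$, which needs proof only if $x^*$ is isolated in $\Sigma$.

In that case, Lemma~\ref{lem:iso} for the steps $k-1$ gives $x_{k-2}\to x^*$. If $h_i(x^*)\ne0$, then the $i$th components of $\lambda_{k-2}$ and $\lambda_{k-1}$ diverge with the sign of $h_i(x^*)$, by the formula in \eqref{test}. Hence $y_i'=y_i''=\nu_i=\bar\lambda\sign h_i(x^*)$, as required.
\end{proof}

\section{Convergence Analysis for Phase Two}\label{sec:two}

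An accepted local step interrupts the warm starts on which Corollary~\ref{cor:stall} depends. We now show that this can happen only finitely often unless the error tends to zero. Write $\psi_k=\psi(x_k)$. For $k\ge1$, the algorithm and \eqref{Delta} give $0\le\psi_k\le\cE_k^2$ and
\begin{equation}\label{rel}
\begin{aligned}
&\psi_k\le\psi_{k-1}+C/q_k,\quad\cE_k^2\le\psi_k+\tau_k&&\text{if }k\in\cS_1,\\
&q_k\ge\phi q_{k-1}&&\text{if $k$ is an increase},\\
&q_k=q_{k-1},\quad k-1\in\cS_1,\quad\theta\psi_{k-2}\le\tau_{k-1}&&\text{if $k$ is a repeat},\\
&q_k=q_{k-1},\quad\cE_k\le\theta\cE_{k-1}&&\text{if }k\in\cS_2.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:outer}
For any infinite sequences satisfying these relations, either $\cE_k\to0$, or all large $k$ are increases and $\psi_k$ and $\cE_k^2$ converge to the same positive limit.
\end{lemma}

\begin{proof}
\textbf{Case 1: There are finitely many increases.} If $\cS_1$ is finite, then $\cE_k\to0$ geometrically. Otherwise $\cS_2$ is finite, since the first index of $\cS_1$ after an index of $\cS_2$ is an increase. All large $k$ are then repeats, so $\psi_k\le\tau_{k+1}/\theta\to0$ and $\cE_k\to0$.

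\textbf{Case 2: There are infinitely many increases.} Then $q_k\to\infty$, and $C/q_k$ is summable over the increases. Let $V_k=\psi_k$ on $\cS_1$ and $V_k=\cE_k^2$ on $\cS_2$, so that $\psi_k\le V_k\le\cE_k^2\le V_k+\tau_k$. For $k\ge2$, \eqref{rel} gives
\begin{align*}
V_k&\le V_{k-1}+C/q_k&&\text{if $k$ is an increase},\\
V_k&\le\tau_{k-1}/\theta+2C/q_k&&\text{if $k$ is a repeat},\\
V_k&\le\theta^2(V_{k-1}+\tau_{k-1})\le\max\{V_{k-1},\tau_{k-1}/(1-\theta^2)\}&&\text{if }k\in\cS_2.
\end{align*}
Thus $V_k\le\max\{V_{k-1},\delta_k\}+\pi_k$ for nonnegative sequences with $\delta_k\to0$ and $\sum\pi_k<\infty$. For each $j$ it follows that
\[
\limsup_{k\to\infty}V_k\le\max\Big\{V_j,\sup_{k>j}\delta_k\Big\}+\sum_{k>j}\pi_k .
\]
Taking the limit inferior in $j$ shows that $V_k$ has a finite limit $V$. If $V=0$, then $\cE_k\to0$. If $V>0$, the bounds for repeats and for $\cS_2$ can each apply only finitely often.
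\end{proof}

\section{Convergence Analysis of NPASA}\label{sec:main}

We can now combine the results for the two phases.

\begin{theorem}[Global Convergence Theorem]\label{thm:main}
Suppose that NPASA with $\varepsilon=0$ generates an infinite sequence from an arbitrary starting guess. Then either
\begin{equation}\label{conv}
\lim_{k\to\infty}E_1(x_k,\lambda_k,\mu_k)=0,
\end{equation}
or all of the following hold.
\begin{enumerate}
\item[(a)] $\|h(x_k)\|$ has a positive limit, and every limit point of $\{x_k\}$ is an infeasible stationary point.
\item[(b)] Under (P1), if a limit point $x^*$ is isolated in $\Sigma$ and satisfies (SC), then $x_k\to x^*$.
\item[(c)] Under (P1) and (P2), no limit point of $\{x_k\}$ is a transversal saddle.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose \eqref{conv} fails. By Lemma~\ref{lem:outer}, all large $k$ are increases, and $\psi_k$ and $\cE_k$ have positive limits. So $q_k\to\infty$, and $\Delta_k\to0$ by \eqref{Delta}. Lemma~\ref{lem:ret} gives (a).

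For (b), suppose $x_k\not\to x^*$. Choose $\varrho>0$ such that $\cB_\varrho(x^*)\cap\Sigma=\{x^*\}$ and infinitely many $x_k$ lie outside this ball. For infinitely many $k$, the point $x_{k-1}$ is in the ball and $x_k$ is not. Along these indices $x_{k-1}\to x^*$ by (a), which contradicts Lemma~\ref{lem:iso}.

For (c), note that every $\cE_k$ is positive, so $\min_{j<k}\cE_j$ decreases to a positive limit. Hence $q_k/q_{k-1}$ converges to some $\rho\in[\phi,\infty)$, and Corollary~\ref{cor:stall} applies at every limit point.
\end{proof}

By (a), if (LICQ) holds at even one limit point, then \eqref{conv} holds. This recovers \cite[Theorem 6.1]{DH}, with a full limit and without (P1) or (P2). The stationarity in (a) is the classical property of safeguarded methods \cite{ABMS}. The main new assertion is (c). Because it has no exceptional starting guesses, a compactness argument makes it uniform.

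\begin{corollary}\label{cor:uniform}
Suppose (P1) and (P2) hold and every infeasible stationary point is a transversal saddle. Then \eqref{conv} holds for every infinite run with $\varepsilon=0$. For each $\varepsilon>0$ there is $N$, depending only on $\varepsilon$, the problem, and the parameters, such that NPASA stops within $N$ iterations from every starting guess.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. If the second fails, then for every $N$ some run has $\cE_k>\varepsilon$ for all $k\le N$. In these runs $q_k/q_{k-1}\le\max\{\phi,1/\varepsilon\}$, and $\cE_k^2\le\max_\Omega\psi+\max_j\tau_j$ for $k\ge1$. By a diagonal argument, there is a subsequence of runs along which $x_0$ converges and, for each fixed $k\ge1$, the type of iteration $k$ is eventually constant and $x_k$, $q_k$, and $\cE_k$ converge. Let $\hat x_k$ be the limit of $x_k$.

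The limiting sequences satisfy the relations of Section~\ref{sec:two}, and their errors are at least $\varepsilon$. By Lemma~\ref{lem:outer}, all large $k$ are increases in the limit, and $\psi(\hat x_k)$ has a positive limit. Choose $\cK$ along which $\hat x_{k-1}$ converges to a point $x^*$, which is necessarily infeasible. For each $k\in\cK$, select a run whose first $k$ iterations have the limiting types and satisfy $\|x_j-\hat x_j\|\le1/k$. Then $q_{k-2}\to\infty$, and $\Delta_{k-1},\Delta_k\to0$ by \eqref{Delta}. On a further subsequence, $q_k/q_{k-1}$ converges to some $\rho\ge\phi$. By Corollary~\ref{cor:stall}, $x^*$ is an infeasible stationary point that is not a transversal saddle, a contradiction.
\end{proof}

\subsection{Convergence for Almost Every Problem}

We now remove all assumptions on the stationary points by perturbing the data, in the manner of Spingarn and Rockafellar \cite{SR}. For $c\in\R^n$, $B\in\R^{\ell\times n}$, and $a\in\R^\ell$, consider
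\begin{equation}\label{pert}
\min\ f(x)+c\T x\quad\text{s.t.}\quad\tilde h(x):=h(x)+Bx+a=0,\quad x\in\Omega .
\end{equation}

\begin{theorem}\label{thm:generic}
Suppose $h$ is $\mathcal C^2$ near $\Omega$, and fix $\bar\lambda>0$. For almost every $(B,a)$ there is a countable union of hyperplanes $\mathcal N\subset\R^n$ with the following property. If $c\notin\mathcal N$, then every infinite run of NPASA on \eqref{pert} with $\varepsilon=0$ that obeys (P1) and (P2) satisfies one of the following, whatever its starting guess.
\begin{enumerate}
\item[(i)] $E_1(x_k,\lambda_k,\mu_k)\to0$, and every limit point of $\{x_k\}$ is a KKT point of \eqref{pert}.
\item[(ii)] $\{x_k\}$ converges to an infeasible strict local minimizer of $\|\tilde h\|$ over $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $\psi=\|\tilde h\|^2$ and $\tilde J=J+B$, and $m_0=\ell(n+1)$ is the dimension of the space of pairs $(B,a)$. Let $\Phi$ be a face of $\Omega$, possibly $\Omega$ itself, with relative interior $\ri\Phi$. Let the columns of $Z$ be an orthonormal basis of the subspace parallel to $\Phi$.

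For fixed $x$ and $\eta\ne0$, the map $(B,a)\mapsto(\tilde h,Z\T\tilde J\T\eta)$ has surjective derivative. Indeed, the direction $(0,a')$ changes $\tilde h$ by $a'$, while $(B',-B'x)$ fixes $\tilde h$ and changes the second component by $Z\T(B')\T\eta$. The same argument applies with $\eta$ replaced by $\tilde h$ wherever $\tilde h\ne0$. Hence each of the following systems defines a $\mathcal C^1$ manifold, possibly empty, in the variables $(x,B,a)$ or $(x,\eta,B,a)$:
\begin{enumerate}
\item[(S1)] $x\in\ri\Phi$, $\tilde h\ne0$, and $Z\T\tilde J\T\tilde h=0$;
\item[(S2)] system (S1) together with $\tilde h_i=0$ for a given $i$;
\item[(S3)] $x\in\ri\Phi'$ for a given proper face $\Phi'$ of $\Phi$, $\tilde h\ne0$, and $Z\T\tilde J\T\tilde h=0$;
\item[(S4)] $x\in\ri\Phi$, $\|\eta\|=1$, $\tilde h=0$, and $Z\T\tilde J\T\eta=0$.
\end{enumerate}
The manifolds (S2)--(S4) have dimension less than $m_0$, so their projections onto the $(B,a)$ space have measure zero. The manifold (S1) has dimension $m_0$. By Sard's theorem for $\mathcal C^1$ maps between manifolds of equal dimension, almost every $(B,a)$ is a regular value of its projection. At a regular value, the derivative of $Z\T\tilde J\T\tilde h$ along $\Phi$, namely $\frac12Z\T\nabla^2\psi Z$, is nonsingular at all solutions of (S1). There are finitely many faces, and we fix $(B,a)$ outside all of these null sets.

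Let $x$ be an infeasible stationary point, and let $\Phi$ be the face on which $z\mapsto\nabla\psi(x)\T z$ attains its minimum over $\Omega$. Then $x\in\Phi$ and $Z\T\nabla\psi(x)=0$. Since (S3) has no solution, $x\in\ri\Phi$. Thus $P_x=ZZ\T$, and the constraints in $\cA(x)$ are active on all of $\Phi$. A solvable linear program has a strictly complementary primal-dual solution \cite{GT}, and its dual part gives (SC) at $x$.

By Lemma~\ref{lem:face}(a), any $u\in\Sigma$ near $x$ satisfies $u=\bar u$ and $Z\T\nabla\psi(u)=0$. Since $Z\T\nabla^2\psi(x)Z$ is nonsingular, $u=x$. So the infeasible stationary points are isolated in $\Sigma$, and there are at most countably many. Since (S2) has no solution, $\mathcal M(x)$ consists of the single vector $\nu_x=\bar\lambda\sign\tilde h(x)$.

If $\Phi$ is a vertex or $Z\T\nabla^2\psi(x)Z$ is positive definite, then $x$ is a strict local minimizer of $\psi$ on $\Phi$. It is also one on $\Omega$, because $\psi(u)\ge\psi(\bar u)+\sigma\|u-\bar u\|$ near $x$. Otherwise $H(x)$ has an eigenvector $v_x$ with negative eigenvalue, and $x$ is a transversal saddle unless $c$ lies in the hyperplane
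\[
v_x\T\big(\nabla f(x)+c+\tilde J(x)\T\nu_x\big)=0 .
\]
Let $\mathcal N$ be the union of these hyperplanes, and let $c\notin\mathcal N$. If \eqref{conv} fails, then Theorem~\ref{thm:main} gives (ii).

Finally, suppose \eqref{conv} holds and $x_k\to x$ along a subsequence. Then $\tilde h(x)=0$, and the components of $\mu_k$ outside $\cA(x)$ tend to zero. Take the face $\Phi$ with $x\in\ri\Phi$. We obtain $Z\T(\nabla f(x_k)+c+\tilde J(x_k)\T\lambda_k)\to0$. Since (S4) has no solution, $Z\T\tilde J(x)\T$ is injective, so $\lambda_k$ converges to some $\lambda$ along the subsequence. Then $-(\nabla f(x)+c+\tilde J(x)\T\lambda)$ lies in the closed cone generated by the rows of $A_{\cA(x)}$, so $x$ is a KKT point.
\end{proof}

\subsection{Examples}

Theorem~\ref{thm:main} also applies to fixed constraints whose saddle points are not isolated. Recall that a partial isometry is a matrix whose singular values all lie in $\{0,1\}$.

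\begin{corollary}\label{cor:orth}
Let $p\le d$, $\Omega=[-2,2]^{d\times p}$, and $h(X)=X\T X-I\in\R^{p\times p}$. Suppose there is no partial isometry $X$ of rank less than $p$ such that $\nabla f(X)=XS$ for a symmetric $S$. Then \eqref{conv} holds for every infinite run with $\varepsilon=0$ that obeys (P1) and (P2).
\end{corollary}

\begin{proof}
We have $\nabla\psi(X)=4X(X\T X-I)$. If $X$ has singular values $\varsigma_i$ and $Y\in\Omega$ is an orthonormal polar factor of $X$, then
\[
\langle\nabla\psi(X),Y-X\rangle=-4\sum_i\varsigma_i(\varsigma_i+1)(\varsigma_i-1)^2 .
\]
So every infeasible stationary point is a partial isometry of rank $j<p$, and no bound is active there.

Suppose \eqref{conv} fails. Take singular value decompositions $X_k=U_kD_kV_k\T$ with $U_k$ and $V_k$ square and the singular values in decreasing order. Pass to a subsequence on which $(X_k,U_k,V_k,y_k)\to(X,U,V,y)$. By Theorem~\ref{thm:main}(a), $U\T XV=\diag(I_j,0)$ with $j<p$. In the corresponding blocks of $U\T WV$, the quadratic term of $W\mapsto\psi(X+W)$ is
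\[
\|W_{11}+W_{11}\T\|^2-2\|W_{22}\|^2 .
\]
Hence $P_X^-$ extracts the $(2,2)$ block. This block vanishes for every matrix $J(X)\T\nu=X(\nu+\nu\T)$. By Theorem~\ref{thm:main}(c), it therefore vanishes for $\nabla f(X)$.

Lemma~\ref{lem:ret} gives $\nabla f(X_k)+X_k(y_k+y_k\T)+q_k\nabla\psi(X_k)\to0$, and each $U_k\T\nabla\psi(X_k)V_k$ is diagonal. Thus $U\T(\nabla f(X)+X(y+y\T))V=\diag(D,0)$ for a diagonal $D\in\R^{j\times j}$. This says that $\nabla f(X)=XS$ with $S=V\diag(D,0)V\T-y-y\T$, contrary to the hypothesis.
\end{proof}

The hypothesis holds, for instance, when $f$ is linear and $\nabla f$ has full column rank. We close by showing what cannot be removed from the theorems. These examples concern runs in which no local step is accepted.

\medskip\noindent\textbf{The condition on the objective.} For $p=1$, the hypothesis of Corollary~\ref{cor:orth} is $\nabla f(0)\ne0$. If $\nabla f(0)=0$, the origin is stationary for every $F_k$, and a run started there does not move. So the hypothesis is also necessary in this case.

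\medskip\noindent\textbf{The perturbation of the constraints.} Consider $\min cx$ subject to $x^2=1$ and $0\le x\le2$. For every $c>0$, the point $0$ is a strict local minimizer of every $F_k$, although it is a local maximizer of $\psi$. Here (SC) fails. Thus Theorem~\ref{thm:generic} is false if only $f$ is perturbed.

\medskip\noindent\textbf{The form of the steps.} Let $f=2x_1+x_2$, $h=1+x_1^2-x_2^2$, $\Omega=[-2,2]^2$, and $q_0\ge\bar\lambda$. The origin is a transversal saddle. On the line $x=s(-2,1)\T$ we have
\[
\nabla F_k=\big(1/q_k-2s(2h+y_k/q_k)\big)(2,1)\T ,
\]
and $F_k$ is strongly convex in $s$, uniformly in $k$. An inner solver that starts on this line and minimizes along it satisfies (P1) and returns exact stationary points, which converge to the origin. So sufficient decrease alone does not give Theorem~\ref{thm:main}(c).

\medskip\noindent\textbf{Local minimizers of the violation.} Let an infeasible $x^*$ be the only minimizer of $\psi$ on $\Omega\cap\cB_{2\varrho}(x^*)$, let $f$ be arbitrary, and use only GPA steps. For small $\delta>0$ and large $q_0$, the set
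\[
\mathcal W=\{u\in\Omega\cap\cB_{2\varrho}(x^*):\psi(u)\le\psi(x^*)+\delta\}
\]
lies in $\cB_\varrho(x^*)$, and GPA steps from $\mathcal W$ are shorter than $\varrho$. While the iterates remain in $\mathcal W$, there are no repeats, and the next inner iterate has $\psi\le\psi(x_0)+C/((\phi-1)q_0)$. Hence, for $q_0$ large enough, a run started close to $x^*$ never leaves $\mathcal W$. So alternative (ii) of Theorem~\ref{thm:generic} cannot be dropped.

\section{Conclusion}

In this paper, we showed that the warm starts and penalty increases already present in NPASA move its iterates away from transversal saddles of the constraint violation. This replaces the linear independence assumption of \cite{DH} by a condition that admits infeasible stationary points, and it gives convergence from every starting guess. For almost every problem, the only remaining obstruction is a strict local minimizer of the violation. We have not shown that the KKT points obtained are local minimizers of \eqref{nlp}, and the bound in Corollary~\ref{cor:uniform} is not explicit. Both questions are left for future work.

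\end{document}
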